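# How far the multivariate spatial rank can be localized in even dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Konen showed that a probability measure $P$ over $\mathbb R^n$ is recovered from its spatial rank by an operator that is local when $n$ is odd and non-local when $n$ is even. We determine when locality nevertheless holds for the fluctuations of the rank, that is, when the Gaussian limit of the empirical spatial rank is a Markov random field. For odd $n\ge3$ it always is. For even $n$ we construct a finite-dimensional family of laws for which it is. Their densities are reciprocals of polynomials, and they include the spherical Student laws with $2,4,\dots,n$ degrees of freedom. The only other examples are degenerate: their field is determined by its values on any ball. For a continuous positive density outside the family, the Markov property fails across every compact connected $C^1$ hypersurface, hence across every depth contour of positive order. This covers all such densities with a finite moment of order $n$, and the order $n$ is sharp.

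**MSC2020 subject classifications:** Primary 62H05, 60G60; secondary 35R11, 62E10.

**Keywords and phrases:** Spatial ranks, Spatial quantiles, Markov random fields, Fractional Laplacian, Localization.

## 1. Introduction

Let $K(x)=x/|x|$ for $x\neq0$, and $K(0)=0$. The spatial rank of a probability measure $P$ over $\mathbb R^n$ is $R_P=K*P$. It is the distribution function associated with the spatial quantiles of [2], and it characterizes $P$ [6]. Konen [7, Theorem 2.4] proved that, for every $P$,

$$P=\mathscr L_nR_P,\qquad \mathscr L_n=\gamma_n(-\Delta)^{\frac{n-1}2}\nabla\cdot,\qquad \gamma_n^{-1}=2^n\pi^{\frac{n-1}2}\Gamma\big(\tfrac{n+1}2\big),\tag{1}$$

in the sense of distributions. For odd $n$, the rank on an open set therefore determines $P$ on that set [7, Proposition 8.1]. For even $n$, the substitute in [7, Proposition 8.2] requires the rank of a copy of $P$ in $\mathbb R^{n+1}$. We ask how much locality is available in $\mathbb R^n$ itself.

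Local recovery of $P$ fails in even dimensions at every continuous positive density (Remark 4.5). But a univariate distribution function is also local in a second sense. Its sampling fluctuations inside and outside an interval are asymptotically independent, given their values at the endpoints. The multivariate counterpart of these fluctuations is the centered Gaussian field $G_P$ with

$$\operatorname{Cov}\big(G_P(x),G_P(y)\big)=\operatorname{Cov}\big(K(x-Z),K(y-Z)\big),\qquad Z\sim P.$$

It is the finite-dimensional limit of $\sqrt N(R_{P_N}-R_P)$, where $P_N$ is the empirical measure.

For odd $n\ge3$, it follows readily from (1) that $G_P$ is Markov. One might expect the opposite for even $n$. Yet $G_P$ is Markov for the planar density $\pi^{-1}(1+|z|^2)^{-2}$, although it is not for the Gaussian density or for $2\pi^{-1}(1+|z|^2)^{-3}$. We find all examples, with no assumption on $P$. For continuous positive densities, conditional independence across a single closed surface already forces $P$ to be one of them.

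The closest earlier work concerns fields with constant coefficients. McKean [11] proved that Lévy's Brownian motion is Markov exactly in odd dimensions. Pitt [12], Künsch [9] and Rozanov [14] related the Markov property to locality of the reproducing kernel Hilbert space, and we use their criterion. Gu and Mourrat [4] determined which generalized Gaussian free fields are Markov; see [10] for fractional Gaussian fields.

If $P$ has density $f$, the precision operator of $G_P$ is formally $\mathscr L_n^*f^{-1}\mathscr L_n$. For constant $f$, which is not a probability density, the two square roots of the Laplacian combine into a differential operator. This observation is classical. Our contribution is to identify the variable weights that can stand between the two square roots, and to prove rigidity from one surface. To our knowledge, neither has been done before.

Section 2 states the results, and Sections 3 and 4 collect notation and tools. Section 5 constructs the examples and Section 6 shows that there are no others. Section 7 treats depth contours and divergences. Auxiliary proofs are in the appendices.

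## 2. Main results

Throughout, $n\ge2$. We write $\sigma(U)$ for the completed $\sigma$-field generated by $G_P(x)$, $x\in U$.

**Definition 2.1.** *Let $D\subset\mathbb R^n$ be bounded and open. The field $G_P$ is Markov at $D$ if, for every open $V\supset\partial D$, the $\sigma$-fields $\sigma(D)$ and $\sigma(\mathbb R^n\setminus\overline D)$ are conditionally independent given $\sigma(V)$. It is Markov if this holds for every such $D$.*

**Definition 2.2 (Exceptional laws).** *Let*

$$\mathscr P_n=\operatorname{span}\{z^\alpha|z|^{2j}:|\alpha|+j\le n+1\},\qquad \mathscr A_n=\{a\in\mathscr P_n:\deg a\le2n\}.$$

*A probability measure $P$ is exceptional if $a(z)\,dP(z)=dz$ for some $a\in\mathscr A_n$.*

If $P$ has a density $f$, this says that $1/f\in\mathscr A_n$. In general it also allows a singular part carried by $\{a=0\}$. Every element of $\mathscr A_n$ close to $(1+|z|^2)^n$ gives an exceptional law after normalization, so these laws need not have any symmetry.

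**Theorem 2.3 (Examples).** *If $n$ is odd, then $G_P$ is Markov for every $P$. If $n$ is even, then $G_P$ is Markov for every exceptional $P$.*

From now on, $P=f\,dz+P_s$ is the Lebesgue decomposition of $P$, and $1/0=\infty$. A *closed surface* is a compact connected $C^1$ hypersurface without boundary. Its *inside* is the bounded component of its complement.

**Theorem 2.4 (One surface suffices).** *Let $n$ be even and let $1/f$ be locally integrable. If $G_P$ is Markov at the inside of one closed surface $S$ with $P(S)=0$, then $P$ is exceptional.*

**Theorem 2.5 (Classification).** *Let $n$ be even and let $P$ be any Borel probability measure over $\mathbb R^n$. Then $G_P$ is Markov if and only if one of the following holds:*

1. *$P$ is exceptional;*
2. *$1/f$ is integrable on no ball.*

*In the second case, $\sigma(B)=\sigma(\mathbb R^n)$ for every ball $B$.*

Suppose that $P$ has a continuous positive density. Let $Q_P=R_P^{-1}$ be its spatial quantile map and $J_P$ the Jacobian matrix of $R_P$. By the Bahadur representation in [2], the finite-dimensional limit of $\sqrt N(Q_{P_N}-Q_P)$ is

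$$X_P(v)=-J_P(Q_P(v))^{-1}G_P(Q_P(v)),\qquad |v|<1.$$

**Corollary 2.6 (Central and outer quantiles).** *Let $P$ have a continuous positive density $f$, and fix $\beta\in(0,1)$. The following are equivalent:*

1. *for every $\varepsilon>0$, the families $(X_P(v))_{|v|<\beta}$ and $(X_P(v))_{|v|>\beta}$ are conditionally independent given $(X_P(v))_{||v|-\beta|<\varepsilon}$;*
2. *$n$ is odd, or $1/f\in\mathscr A_n$.*

*For even $n$, they fail whenever $\int|z|^n\,dP<\infty$, and they hold for the spherical Student law with $\nu$ degrees of freedom exactly when $\nu\in\{2,4,\dots,n\}$.*

The Student law with $\nu=n$ has all moments of order less than $n$, so the moment threshold is sharp.

There is also a deterministic form of this locality. Let $n=2$, let $P$ have density $\pi^{-1}(1+|z|^2)^{-2}$, and let $Q$ be a probability measure such that $u=R_Q-R_P$ is smooth and compactly supported. Although $Q-P=\mathscr L_2u$ is non-local in $u$, Pearson's divergence is given by the local formula

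$$\chi^2(Q\,|\,P)=\frac1{4\pi}\int\Big\{(1+|z|^2)^2|\nabla(\nabla\cdot u)|^2-2(1+|z|^2)(\nabla\cdot u)^2-4|\nabla(z_1u_2-z_2u_1)|^2+|u|^2\Big\}dz.\tag{2}$$

This is verified in Appendix B. Theorem 7.1 shows that the Kullback–Leibler and Hellinger divergences admit no such formula.

## 3. Notations

- $(\cdot,\cdot)$ is the Euclidean inner product, $B_r$ is the open ball of radius $r$ at the origin, and $z^*=z/|z|^2$. The ball $\kappa B$ has the center of $B$ and $\kappa$ times its radius.
- For a finite signed measure $\mu$, we put $R_\mu=K*\mu$. Identity (1) extends to $\mu$ by linearity. By dominated convergence, $R_\mu(x)$ is the limit of the averages of $R_\mu$ over small balls centered at $x$. Ranks that agree almost everywhere on an open set thus agree everywhere on it.
- $\mathscr M_P=\{hP:h\in L^2(P),\ \int h\,dP=0\}$, with inner product $\langle hP,kP\rangle_P=\int hk\,dP$.
- Given $D$, we write $D_1=D$ and $D_2=\mathbb R^n\setminus\overline D$.
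- $\Lambda=\mathscr L_n\nabla=-\gamma_n(-\Delta)^{(n+1)/2}$. With $\widehat w(\xi)=\int w(z)e^{-2\pi i(z,\xi)}dz$, its symbol is $\ell(\xi)=-\gamma_n(2\pi|\xi|)^{n+1}$. Away from the origin, $\widehat K(\xi)=2\pi i\xi/\ell(\xi)$; see [7, (6)].

## 4. Preliminaries on Markov fields and on the operator $\Lambda$

The lemmas of this section are proved in Appendix A.

### 4.1. The Markov property

The following is Künsch's criterion [9] in our setting.

**Lemma 4.1.** *The field $G_P$ is Markov at $D$ if and only if both of the following hold.*

- **(M1)** *If $\mu\in\mathscr M_P$ and $R_\mu=0$ near $\partial D$, then $\mathbb I_DR_\mu$ is the rank of an element of $\mathscr M_P$.*
- **(M2)** *If $\mu_i\in\mathscr M_P$ and $\operatorname{supp}R_{\mu_i}\subset D_i$ for $i=1,2$, then $\langle\mu_1,\mu_2\rangle_P=0$.*

*In Definition 2.1, it suffices to let $V$ range over a basis of neighbourhoods of $\partial D$.*

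### 4.2. The operator $\Lambda$

The distribution $|z|^\lambda$ is meromorphic in $\lambda$, with poles only at $-n,-n-2,\dots$; see [3]. For even $n$, it is therefore defined at every odd integer. In that case $\Lambda$ is convolution with $c_n|z|^{-2n-1}$, where $c_n\ne0$. For compactly supported Lipschitz $w$, we get

$$\Lambda w(z)=c_n\int\frac{w(x)}{|z-x|^{2n+1}}\,dx,\qquad z\notin\operatorname{supp}w.\tag{3}$$

In either parity, $\Lambda w$ is smooth and $O(|z|^{-2n-1})$ when $w\in C_c^\infty$.

**Lemma 4.2.** *Let $w$ be Lipschitz and compactly supported. If $\Lambda w$ is a finite measure $\mu$, then $\mu(\mathbb R^n)=0$ and $R_\mu=\nabla w$ almost everywhere.*

The next lemma collects known facts. Part 2 rests on harmonic extension (see [1]), and Part 3 goes back to M. Riesz [13].

**Lemma 4.3.** *Let $n$ be even and let $U$ be open and nonempty.*

1. *If a bounded vector field $u$ is smooth on $U$, so is $\mathscr L_nu$. If $u=0$ on $U$, then $\mathscr L_nu$ is real analytic on $U$.*
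2. *If $\int|h|(1+|z|)^{-2n-1}dz<\infty$ and $\int h\,\Lambda w=0$ for all $w\in C_c^\infty(U)$, then $h$ has a real analytic version on $U$.*
3. *If a finite signed measure $\mu$ and its rank both vanish on $U$, then $\mu=0$.*

**Lemma 4.4 (Local solvability).** *Let $n$ be even. There is $\kappa=\kappa(n)>1$ such that, for every open ball $B$ and every $w\in C_c^\infty(B)$, some bounded function $\varphi$ vanishing outside $\kappa B$ satisfies $\int\varphi=0$ and $R_{\varphi\,dz}=\nabla w$ on $B$.*

**Remark 4.5.** Let $n$ be even and let $P$ have a continuous positive density. Take $w\neq0$ in Lemma 4.4. For small $\varepsilon>0$, the probability measure $Q=P+\varepsilon\varphi\,dz$ has the same rank as $P$ on $B\setminus\operatorname{supp}w$. By Lemma 4.3(3), $Q$ and $P$ agree on no ball in that set.

## 5. Laws with a Markov rank process

The examples come from the following identity, whose right-hand side is local in the two ranks $\nabla w$ and $R_\mu$.

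**Proposition 5.1.** *For each $a\in\mathscr A_n$ there is a matrix differential operator $M$ with polynomial coefficients such that*

$$\int a\,\Lambda w\,d\mu=-\int(M\nabla w,R_\mu)\,dz\tag{4}$$

*for all $w\in C_c^\infty(\mathbb R^n)$ and all finite signed measures $\mu$ of total mass zero.*

**Proof of Proposition 5.1.** The polynomial $a$ is a linear combination of products of $n+1$ factors taken from $1,z_1,\dots,z_n,|z|^2$. On the Fourier side these factors act, up to constants, as $1,\partial_j,\Delta$. For $\xi\neq0$ and smooth $F$,

$$\begin{aligned}
|\xi|^kF&=|\xi|^{k-2}\,|\xi|^2F,\\
\partial_j(|\xi|^kF)&=|\xi|^{k-2}\big(|\xi|^2\partial_j+k\xi_j\big)F,\\
\Delta(|\xi|^kF)&=|\xi|^{k-2}\big(|\xi|^2\Delta+2k(\xi,\nabla)+k(k+n-2)\big)F.
\end{aligned}$$

Each factor thus lowers the exponent by two and applies a differential operator with polynomial coefficients to $F$. After $n+1$ factors, the exponent $n+1$ has become $-(n+1)$. Hence there is a differential operator $E$ with polynomial coefficients such that

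$$\widehat{Ew}=\ell\cdot a\big(\tfrac{i}{2\pi}\partial\big)(\ell\,\widehat w)=\ell\cdot\widehat{a\Lambda w}\qquad\text{on }\mathbb R^n\setminus\{0\}.\tag{5}$$

Formula (5) shows that $E$ is real and formally symmetric. It also gives $\widehat{Ew}(\xi)=O(|\xi|^{2n+2-\deg a})=O(|\xi|^2)$ near the origin. So $\int Ew=0$ for all $w$, and $E1=E^t1=0$.

We next write $E$ in divergence form. Using $q\partial_j\partial^\alpha=\partial_j(q\,\partial^\alpha\,\cdot)-(\partial_jq)\partial^\alpha$ and induction on the order, we obtain

$$E=\nabla\cdot M_0\nabla+(b,\nabla)+c$$

with $b$ and $c$ polynomial. Then $c=E1=0$ and $\nabla\cdot b=-E^t1=0$. By the Poincaré lemma, $b_k=\sum_j\partial_jA_{jk}$ for an antisymmetric polynomial matrix $A$. Thus $E=\nabla\cdot M\nabla$ with $M=M_0+A$.

Put $g(z)=\int\big(K(z-x),M\nabla w(x)\big)dx$. Away from the origin, $\widehat g=\widehat{Ew}/\ell$. By (5), $a\Lambda w-g$ is a polynomial. It is bounded, hence constant. Integrating against $\mu$ and using that $K$ is odd gives (4). ■

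**Proof of Theorem 2.3.** Fix a bounded open set $D$. When $n$ is even, let $a\in\mathscr A_n$ satisfy $a\,dP=dz$.

*Condition (M1).* Let $\mu\in\mathscr M_P$ have rank zero on an open set $V\supset\partial D$. Locally, $\mathbb I_DR_\mu$ equals either $R_\mu$ or $0$, so it is curl-free. It is therefore the gradient of a Lipschitz function $w$. Since $n\ge2$, we may take $w$ compactly supported. Put $\mu_1=\Lambda w$.

If $n$ is odd, then $\mathscr L_n$ is a differential operator and $\mu_1=\mathbb I_D\mu$.

If $n$ is even, Lemma 4.3(1) shows that $\mu_1-\mu$ is smooth on $D_1\cup V$, and that $\mu_1$ is smooth on $D_2\cup V$. Together with (3), this gives

$$\mu_1=\mathbb I_D\mu+\varphi\,dz,\qquad |\varphi(z)|\le C(1+|z|)^{-2n-1}.$$

Here $\varphi\,dz=a\varphi\,dP$, and $a\varphi$ is bounded.

In both cases $\mu_1$ has a density in $L^2(P)$. By Lemma 4.2, it belongs to $\mathscr M_P$ and has rank $\mathbb I_DR_\mu$.

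*Condition (M2).* Let $\mu_i=h_iP$ be as in (M2). If $n$ is odd, then $\operatorname{supp}\mu_i\subset D_i$ by (1), and orthogonality follows.

Let $n$ be even. Write $R_{\mu_1}=\nabla w$ with $w$ Lipschitz and compactly supported, and let $w_\varepsilon$ be a mollification of $w$. For small $\varepsilon$, the field $\nabla w_\varepsilon$ is supported in $D_1$. So (4) gives

$$\int a\,\Lambda w_\varepsilon\,d\mu_2=0.$$

By Lemma 4.3(1), $\mu_i$ has a smooth Lebesgue density $\varphi_i$ off $\operatorname{supp}R_{\mu_i}$. On that set, $h_i=a\varphi_i$ holds $P$-almost everywhere.

Choose $\chi\in C_c^\infty(D_1)$ equal to $1$ near $\operatorname{supp}R_{\mu_1}$. As $\varepsilon\to0$, we have $\Lambda w_\varepsilon\to\mu_1$ in distributions, and $(1-\chi)a\Lambda w_\varepsilon\to(1-\chi)a\varphi_1$ pointwise and boundedly. Therefore

$$0=\int\chi a\varphi_2\,d\mu_1+\int(1-\chi)a\varphi_1\,d\mu_2=\int h_1h_2\,dP.$$

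Lemma 4.1 concludes the proof. ■

## 6. Rigidity across a single surface

In this section $n$ is even. The main step is a statement about weights of arbitrary sign.

**Proposition 6.1.** *Let $D$ be the inside of a closed surface $S$. Let $a$ be a real measurable function with $\int|a|(1+|z|)^{-4n-2}dz<\infty$. Assume that*

$$\int a\,\Lambda w_1\,\Lambda w_2\,dz=0\qquad\text{for all }w_1\in C_c^\infty(D_1),\ w_2\in C_c^\infty(D_2).\tag{6}$$

*Then $a$ agrees almost everywhere with an element of $\mathscr P_n$.*

We will send a point of $D_1$ to the origin and a point of $D_2$ to infinity. Condition (6) then becomes a moment condition on lines through the origin. The next lemma, proved in Appendix B, solves that condition.

**Lemma 6.2.** *Let $r_-<0<r_+$, and let $A\in L^1_{\rm loc}(\mathbb R)$ be real analytic off $\{r_-,r_+\}$. Assume that $A(r)$ is given for all large $|r|$ by one convergent series $\sum_{j\le N}A_jr^j$. For $k\in\mathbb Z$, let $m_k$ be the value at $\lambda=0$ of the meromorphic continuation of*

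$$\int_{\mathbb R}\Big(\frac{|r|}{1+r^2}\Big)^\lambda A(r)\,r^k\,dr.$$

*These values are finite. If they all vanish, then $A$ agrees off $\{r_-,r_+\}$ with a polynomial of degree at most $N$.*

**Proof of Proposition 6.1.** By the Jordan–Brouwer theorem, $D_1$ and $D_2$ are connected and have common boundary $S$.

*Step 1: analyticity off $S$.* Fix a nonzero $w_2\ge0$ in $C_c^\infty(D_2)$. By (6) and Lemma 4.3(2), $a\Lambda w_2$ is analytic on $D_1$. By (3), $\Lambda w_2$ is analytic and has no zero there. So $a$ has an analytic version on $D_1$, and likewise on $D_2$. We use this version.

*Step 2: concentration at two points.* Take a small circle centered on $S$, in a plane containing the normal at its center. It meets $S$ in exactly two points, transversally. Fix points $x\in D_1$ and $y\in D_2$ on it.

Let $F$ be integrable away from $x$ and $y$. Suppose that near each of these points it is a smooth function times an odd power of the distance to that point. Define $\operatorname{f.p.}\!\int F$ by a partition of unity, reading these powers as the distributions of Section 4.2. Equivalently, it is the value at $\lambda=0$ of the continuation of $\int\rho^\lambda F$. Here $\rho$ is any function that is bounded above and below by positive constants away from $x,y$, and that equals, near each of them, the distance times a smooth positive function.

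For a harmonic polynomial $h$, homogeneous of degree $l$, Hobson's formula [5] gives

$$h(\partial)\Delta^j|z|^k=\prod_{i=0}^{j-1}(k-2i)(k-2i+n-2)\prod_{i=0}^{l-1}(k-2j-2i)\cdot|z|^k\,|z^*|^{2j}h(z^*).$$

For odd $k$ this also holds in distributions, by continuation in $k$. All the numerical factors are odd, hence nonzero. The polynomials $|z|^{2j}h(z)$ span all polynomials. So, for every polynomial $q$, the distribution $|z|^{-2n-1}q(z^*)$ is a linear combination of derivatives of $|z|^{-2n-1}$.

In (6), let $w_1$ and $w_2$ be derivatives of mollifiers concentrating at $x$ and $y$. We may pass to the limit because $a$ is smooth near these points and dominated convergence applies elsewhere. We obtain

$$\operatorname{f.p.}\!\int\frac{a(z)\,q_1((z-x)^*)\,q_2((z-y)^*)}{|z-x|^{2n+1}|z-y|^{2n+1}}\,dz=0\tag{7}$$

for all polynomials $q_1,q_2$.

*Step 3: reduction to lines.* Put $d=|x-y|$, $e=(x-y)^*$ and

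$$\zeta=T(z)=(z-y)^*-e,\qquad b(\zeta)=a(z)\,|z-y|^{-2n-2}.$$

Then $|\zeta|=|z-x|/(d|z-y|)$ and $dz=|z-y|^{2n}d\zeta$. The integrability assumption on $a$ gives $b\in L^1_{\rm loc}(\mathbb R^n)$. Moreover, $b$ is analytic on the connected open sets $T(D_1)\ni0$ and $T(D_2\setminus\{y\})$.

If $\zeta=r\theta$, with $|\theta|=1$, $r\in\mathbb R\setminus\{0\}$ and $s=1/r$, then $z-y=s(\theta+se)/|\theta+se|^2$. Since $a$ is analytic at $y$, the function $r^{-2n-2}b(r\theta)$ is analytic in $(s,\theta)$ near $s=0$.

Every polynomial in $\zeta$ is a polynomial in $(z-y)^*$. Also,

$$|\zeta|^{-2}=d^2\Big(1+2\big(x-y,(z-x)^*\big)+d^2|(z-x)^*|^2\Big)$$

is a polynomial in $(z-x)^*$. In (7) we may therefore take $q_1=|\zeta|^{-2j}$ and $q_2=q(\zeta)$, with $q$ homogeneous of degree $m$.

Choose $\rho=|\zeta|/(1+|\zeta|^2)$ and change variables while $\operatorname{Re}\lambda$ is large. Up to a nonzero constant, the regularized integral becomes

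$$\int\rho^\lambda\,\frac{b(\zeta)q(\zeta)}{|\zeta|^{2n+1+2j}}\,d\zeta=\frac12\int_{S^{n-1}}q(\theta)\int_{\mathbb R}\Big(\frac{|r|}{1+r^2}\Big)^\lambda b(r\theta)\,r^{m-n-2-2j}\,dr\,d\theta.$$

The parity of $n$ is used here to replace $|r|^{-n-2-2j}$ by $r^{-n-2-2j}$.

Let $m_k(\theta)$ be the moments defined in Lemma 6.2 for $A(r)=b(r\theta)$. The expansions at $r=0$ and $r=\infty$ are uniform in $\theta$. Hence $m_k\in L^1(S^{n-1})$, and continuation in $\lambda$ commutes with integration in $\theta$. We conclude that

$$\int_{S^{n-1}}q\,m_k\,d\theta=0\qquad\text{whenever } m\ge k+n+2\ \text{ and }\ m\equiv k\pmod 2.$$

On the sphere, these $q$ give all polynomials with the parity of $k$. Since $m_k(-\theta)=(-1)^km_k(\theta)$, it follows that $m_k=0$ almost everywhere, for every $k\in\mathbb Z$.

*Step 4: $b$ is a polynomial.* The map $T$ sends the circle of Step 2 to a line through $0$. This line avoids $T(\infty)=-e$. It crosses the compact hypersurface $T(S)$ exactly twice, transversally, once on each side of $0$. The same is true of all nearby lines through $0$.

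By Lemma 6.2, $r\mapsto b(r\theta)$ is a polynomial of degree at most $2n+2$ for all $\theta$ in a set of positive measure. The homogeneous Taylor terms of $b$ at $0$ of higher degree vanish at these $\theta$, so they vanish identically. Thus $b$ equals a polynomial $b_0$ near $0$, and hence on $T(D_1)$.

Along the lines just considered, $b=b_0$ beyond the crossings as well. So $b=b_0$ on a subset of $T(D_2\setminus\{y\})$ of positive measure, and hence on that whole set.

*Step 5: identification of $a$.* Write $b_0(\eta-e)=\sum_{j,l}|\eta|^{2j}h_{j,l}(\eta)$, with $h_{j,l}$ harmonic and homogeneous of degree $l$. Off $S\cup\{y\}$,

$$a(z)=\sum_{j,l}h_{j,l}(z-y)\,|z-y|^{2(n+1-j-l)}.$$

Since $a$ is smooth at $y$, the projection of $\theta\mapsto a(y+r\theta)$ onto spherical harmonics of degree $l$ is $O(r^l)$ as $r\to0$. This forces $h_{j,l}=0$ when $j+l>n+1$. Each remaining term has degree at most $l+(n+1-j-l)\le n+1$ in the variables $z_1,\dots,z_n,|z|^2$. Thus $a\in\mathscr P_n$. ■

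**Proof of Theorem 2.4.** Let $D$ be the inside of $S$, let $B\supset\overline D$ be an open ball, and put $a=1/f$. We will only use the integrability of $a$ on $\kappa B$.

*Step 1: $a\in\mathscr P_n$.* Take a nonzero $w\ge0$ in $C_c^\infty(D)$, and let $\varphi$ be given by Lemma 4.4. Then $\varphi\,dz\in\mathscr M_P$, and its rank vanishes near $S$. By (M1), $\nabla w$ is the rank of an element of $\mathscr M_P$. By (1), that element is $\Lambda w\,dz$, so $\int a(\Lambda w)^2<\infty$.

Formula (3) gives $|\Lambda w|\ge c(1+|z|)^{-2n-1}$ outside $B$, with $c>0$. Hence

$$\int a(z)(1+|z|)^{-4n-2}\,dz<\infty.\tag{8}$$

It follows that $\Lambda w\,dz\in\mathscr M_P$ for every $w\in C_c^\infty(\mathbb R^n)$. By (M2), test functions satisfy

$$\int a\,\Lambda w_1\,\Lambda w_2\,dz=0\qquad\text{whenever }\operatorname{supp}\nabla w_i\subset D_i,\quad i=1,2.\tag{9}$$

Proposition 6.1 now allows us to identify $a$ with a nonnegative element of $\mathscr P_n$.

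*Step 2: $a\in\mathscr A_n$.* The part of $a$ of degree $2n+2$ is $\alpha|z|^{2n+2}$ for some $\alpha$. Take $w_1\in C_c^\infty(D)$ with $\int w_1=1$, and put $h=a\Lambda w_1$. By (3), $h(z)/|z|\to\alpha c_n$ at infinity.

Let $\chi\in C_c^\infty$ equal $1$ on $B_1$. For large $t$, (9) applies to $w_2=\chi(\cdot/t)$. Dominated convergence gives, as $t\to\infty$,

$$0=\int t^{-1}h(tz)\,\Lambda\chi(z)\,dz\longrightarrow\alpha c_n\int|z|\,\Lambda\chi(z)\,dz=\alpha c_n.$$

The last equality is (1) for $P=\delta_0$, integrated by parts. So $\alpha=0$. A nonnegative polynomial has even degree, whence $\deg a\le2n$.

*Step 3: the singular part.* It remains to show that $P_s(a>0)=0$. Suppose not. Since $P(S)=0$, for some $i$ there is a compact Lebesgue-null set $C\subset D_i\cap\{a>0\}$ such that $\nu=\mathbb I_CP\ne0$.

Choose $\chi\in C_c^\infty(D_i)$ equal to $1$ near $C$, and put $w=\chi\,(|\cdot|*\nu)$. The field $\nabla w-R_\nu$ is smooth and bounded. By Lemma 4.3(1) and (3),

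$$\mu:=\Lambda w=\nu+\varphi\,dz,\qquad|\varphi(z)|\le C'(1+|z|)^{-2n-1}.$$

By (8) and Lemma 4.2, $\mu\in\mathscr M_P$ and $\operatorname{supp}R_\mu\subset D_i$.

Take a nonzero $w'\ge0$ in $C_c^\infty(D_{3-i})$. Condition (M2) gives $\int a\varphi\,\Lambda w'\,dz=0$, while (4) gives $\int a\,\Lambda w'\,d\mu=0$. Hence $\int a\,\Lambda w'\,d\nu=0$. This is impossible, because $a\Lambda w'/c_n>0$ on $C$ by (3). ■

**Proof of Theorem 2.5.** In the first case, $G_P$ is Markov by Theorem 2.3.

Assume the second case, and let $\mu\in\mathscr M_P$ have rank zero on a ball $B$. By Lemma 4.3(1), $\mu$ has a continuous density $\varphi$ on $B$. If $\varphi$ were nonzero at some point, then $1/f$ would be integrable near that point, because $\mu\in\mathscr M_P$. So $\varphi=0$, and $\mu=0$ by Lemma 4.3(3). The centered components of $K(x-\cdot)$, $x\in B$, therefore span a dense subspace of the centered functions in $L^2(P)$. This gives $\sigma(B)=\sigma(\mathbb R^n)$, and $G_P$ is trivially Markov.

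Conversely, let $G_P$ be Markov and let $1/f$ be integrable on some ball. Write that ball as $\kappa B$, and choose a sphere $S\subset B$ with $P(S)=0$. The proof of Theorem 2.4 shows that $P$ is exceptional. ■

## 7. Depth contours and local divergences

**Proof of Corollary 2.6.** The rank is a homeomorphism from $\mathbb R^n$ onto $B_1$ [8, Theorem 6.2]. It is $C^1$ with an invertible Jacobian [7, Proposition 6.8 and the proof of Proposition 7.2]. So the depth contour $\{|R_P|=\beta\}$ is a closed surface. The bands $\{||R_P|-\beta|<\varepsilon\}$ form a basis of its neighbourhoods. The equivalence follows from Lemma 4.1 and Theorems 2.3 and 2.4.

If $1/f\in\mathscr A_n$, then $f\ge c(1+|z|)^{-2n}$, so the $n$th moment is infinite. For a Student law, $1/f$ is proportional to $(\nu+|z|^2)^{(n+\nu)/2}$. For even $n$, this belongs to $\mathscr A_n$ exactly when $\nu$ is even and $\nu\le n$. ■

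We finally show that locality does not extend beyond quadratic divergences. Let $P$ have a continuous positive density with $a=1/f=O(|z|^{2n+1})$. This makes $a\Lambda w$ bounded for every $w\in C_c^\infty$.

Call $w$ *admissible* if $\inf(1+a\Lambda w)>0$. Then $R_P+\nabla w$ is the rank of the probability measure $(1+a\Lambda w)P$. For $\Phi\in C^2(0,\infty)$, its $\Phi$-divergence from $P$ is

$$I(w)=\int\Phi(1+a\Lambda w)\,dP.$$

We call $I$ *local* if

$$I(w+w_1+w_2)-I(w+w_1)-I(w+w_2)+I(w)=0\tag{10}$$

whenever the four arguments are admissible and $\nabla w_1,\nabla w_2$ have disjoint supports. Any convergent integral of a function of $z$ and of finitely many derivatives of $\nabla w$ at $z$ satisfies (10). For odd $n$, every $I$ is local.

**Theorem 7.1.** *In this setting, let $n$ be even and $\Phi''(1)>0$. Then $I$ is local if and only if $P$ is exceptional and $\Phi$ is a quadratic polynomial.*

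**Proof of Theorem 7.1.** Sufficiency follows from (4).

Assume (10). Replace $w_i$ by $t_iw_i$, and take the mixed derivative at $t_1=t_2=0$. This shows that

$$b_w=a\,\Phi''(1+a\Lambda w)$$

satisfies (6) with $D=B_1$. By Proposition 6.1 and continuity, $b_w\in\mathscr P_n$ for every admissible $w$. Taking $w=0$ gives $a\in\mathscr P_n$. The growth bound and positivity then give $a\in\mathscr A_n$.

Let $W\in C_c^\infty$ satisfy $\inf(1+a(0)\Lambda W)>0$, and put $w_\varepsilon=\varepsilon^{n+1}W(\cdot/\varepsilon)$. Then $\Lambda w_\varepsilon=(\Lambda W)(\cdot/\varepsilon)$. Since $(a-a(0))\Lambda w_\varepsilon\to0$ uniformly, $w_\varepsilon$ is admissible for small $\varepsilon$.

Off the origin, $b_{w_\varepsilon}\to\Phi''(1)a$ pointwise. As $\mathscr P_n$ is a finite-dimensional space of polynomials, convergence also holds at the origin. Thus

$$\Phi''\big(1+a(0)\Lambda W(0)\big)=\Phi''(1).$$

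A finite measure annihilating $\Lambda C_c^\infty$ has zero Fourier transform, so $\Lambda C_c^\infty$ is dense in $C_0(\mathbb R^n)$. The numbers $1+a(0)\Lambda W(0)$ obtained above are therefore dense in $(0,\infty)$, and $\Phi''$ is constant. ■

## Appendix A: Auxiliary proofs for Section 4

**Proof of Lemma 4.1.** Let $H(U)\subset\mathscr M_P$ be the closed span of the components of $(K(x-\cdot)-R_P(x))P$, $x\in U$. These spaces are jointly isometric to the Gaussian spaces generated by $G_P$ on the sets $U$. The orthogonal complement of $H(U)$ is

$$N(U)=\{\mu\in\mathscr M_P:R_\mu=0\text{ on }U\}.$$

Fix $V\supset\partial D$, and put $U_i=D_i\cup V$ and

$$A_i=H(U_i)\ominus H(V)=N(V)\ominus N(U_i).$$

Conditional independence given $\sigma(V)$ is equivalent to $A_1\perp A_2$. By (1), $N(U_1)\cap N(U_2)=\{0\}$, so $A_1+A_2$ is dense in $N(V)$. Hence $A_1\perp A_2$ if and only if $N(V)$ is the orthogonal sum of $N(U_1)$ and $N(U_2)$.

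Now let $V$ range over all neighbourhoods of $\partial D$, or over a basis of them. The equalities $N(V)=N(U_1)+N(U_2)$ amount to (M1). The orthogonality of the summands amounts to (M2). ■

**Proof of Lemma 4.2.** We have $\widehat\mu=\ell\widehat w$, so $\mu(\mathbb R^n)=0$. Away from the origin, $\widehat{R_\mu}=\widehat K\widehat\mu=\widehat{\nabla w}$. Thus $R_\mu-\nabla w$ is a bounded polynomial, hence a constant. The constant is zero, because $R_\mu(x)=\int(K(x-z)-K(x))\,d\mu(z)\to0$ at infinity. ■

**Proof of Lemma 4.3.** 1. Off the diagonal, $\mathscr L_n$ has the convolution kernel $c\,z|z|^{-2n-1}$. This kernel extends holomorphically to $|\operatorname{Im}z|<\frac12|\operatorname{Re}z|$, where it is $O(|\operatorname{Re}z|^{-2n})$. The bound is integrable at infinity, which proves the second claim. The first follows by splitting $u$ with a smooth cutoff.

2. Let $\Pi_t$ be the Poisson kernel, with $\Pi_0=\delta_0$. For $\psi\in C_c^\infty(\mathbb R^n)$, the function $\Pi_{|t|}*\Delta^{n/2}\psi$ is bounded by $C(1+|z|)^{-2n-1}$, locally uniformly in $t$. Hence

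$$\langle\Theta_t,\psi\rangle=\int h\,\big(\Pi_{|t|}*\Delta^{n/2}\psi\big)\,dz$$

defines a continuous family of distributions, with $\Theta_0=\Delta^{n/2}h$. For $\Psi\in C_c^\infty(\mathbb R^{n+1})$, the Fourier transform in $z$ gives

$$\int_{\mathbb R}\Pi_{|t|}*(\Delta_{z,t}\Psi)(\cdot,t)\,dt=-2(-\Delta)^{1/2}\Psi(\cdot,0).$$

The assumption on $h$ therefore says that $\Theta$ is a harmonic distribution on $U\times\mathbb R$. By Weyl's lemma it is analytic, so $\Delta^{n/2}h$ is analytic on $U$. Analytic elliptic regularity gives the claim.

3. On $U$, the function $\Delta^{(n-2)/2}\nabla\cdot R_\mu$ is a nonzero multiple of $\int|x-z|^{1-n}d\mu(z)$; see [7, (15)–(16)]. Consider the Newtonian potential

$$\int(|x-z|^2+t^2)^{(1-n)/2}\,d\mu(z)$$

in $\mathbb R^{n+1}$. It is harmonic on the connected complement of $\operatorname{supp}\mu\times\{0\}$. It vanishes on $U\times\{0\}$ and is even in $t$, so its Cauchy data there are zero. It therefore vanishes almost everywhere, and taking its Laplacian gives $\mu=0$. ■

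**Proof of Lemma 4.4.** By translation and scaling, take $B=B_1$. Let $Y=C^{n+2}(\overline B_1)$, and let $v\mapsto\tilde v$ be a bounded linear extension from $Y$ to $C_c^{n+2}(B_2)$. Since $\Delta^{n/2}\tilde v\in C_c^2$, the singular integral for $(-\Delta)^{1/2}$ and (3) give

$$|\Lambda\tilde v(z)|\le C\|v\|_Y(1+|z|)^{-2n-1}.$$

For $\kappa\ge3$, define $\psi_v$ to be $\Lambda\tilde v$ outside $B_\kappa$, zero on $B_{\kappa-1}$, and constant in between. Choose the constant so that $\int\psi_v=0$. Put

$$\Xi v(x)=\int(|x-z|-|z|)\,\psi_v(z)\,dz,\qquad x\in\overline B_1.$$

Then $\|\Xi v\|_Y\le C\|\psi_v\|_{L^1}\le C'\kappa^{-n-1}\|v\|_Y$. Fix $\kappa$ so large that $\mathrm{Id}-\Xi$ is invertible, and let $v=(\mathrm{Id}-\Xi)^{-1}w$.

The function $\varphi=\Lambda\tilde v-\psi_v$ is bounded and vanishes outside $B_\kappa$. By Lemma 4.2, it has integral zero and its rank on $B_1$ is $\nabla(v-\Xi v)=\nabla w$. ■

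## Appendix B: Auxiliary proofs for Sections 2 and 6

**Proof of (2).** Write $u=\nabla w$ with $w\in C_c^\infty$, and put $v=\Delta w$. Since $\gamma_2=1/(2\pi)$,

$$\chi^2(Q\,|\,P)=\frac1{4\pi}(I_0+2I_1+I_2),\qquad I_j=\int|z|^{2j}\,\big|(-\Delta)^{1/2}v\big|^2\,dz.$$

In this proof only, let $F$ be the unitary Fourier transform of $v$ with phase $e^{-i(z,\xi)}$. Use polar coordinates $(r,\theta)$ for $\xi$. We have $I_0=\int|\nabla v|^2$. Expanding the squares gives

$$I_1=\|\nabla(rF)\|^2=\|\nabla(\xi F)\|^2-\|F\|^2.$$

Expanding again, integrating by parts and using $F(0)=0$, we get

$$I_2=\|\Delta(rF)\|^2=\|\Delta(\xi F)\|^2-2\|\nabla F\|^2-4\|\partial_\theta F/r\|^2+\|F/r\|^2.$$

By Plancherel's theorem, these are

$$I_1=\int\big\{|z|^2|\nabla v|^2-v^2\big\},\qquad I_2=\int\big\{|z|^4|\nabla v|^2-2|z|^2v^2-4|\nabla(z_1u_2-z_2u_1)|^2+|u|^2\big\}.$$

Summing gives (2). ■

**Proof of Lemma 6.2.** Choose $0<\varepsilon<|r_\pm|<L$ such that $A$ extends holomorphically near $\{|\omega|\le\varepsilon\}$ and near $\{|\omega|\ge L\}$. Let $\Omega_+$ and $\Omega_-$ be the upper and lower halves of the annulus $\varepsilon<|\omega|<L$. Let $\Gamma_\pm$ be their boundaries, both oriented so that the real segments run from left to right.

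We first claim that

$$m_k=\frac12\Big(\int_{\Gamma_+}+\int_{\Gamma_-}\Big)A(r)\,r^k\,dr.\tag{11}$$

It suffices to compare the contributions of each monomial $r^j$ near $0$ and near infinity. For odd $j$, the regularized integrals vanish by symmetry. So do the averages over the two semicircles. For even $j$, the continuation has no pole at $\lambda=0$. Its value is $2\varepsilon^{j+1}/(j+1)$ on $|r|<\varepsilon$, and $-2L^{j+1}/(j+1)$ on $|r|>L$. These are also the semicircle integrals, which proves (11).

Assume that all $m_k$ vanish. By (11), the Cauchy integral

$$C(\omega)=\frac1{2\pi i}\Big(\int_{\Gamma_+}+\int_{\Gamma_-}\Big)\frac{A(r)}{r-\omega}\,dr$$

vanishes for $|\omega|<\varepsilon$ and for $|\omega|>L$. The jump formula then gives $\pm C=A$ in $\Omega_\pm$, near both semicircles. By the identity theorem, this equality propagates along the real segments up to $r_-$ and $r_+$, from either side.

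Thus $\pm C$ and the extensions of $A$ glue to a holomorphic function $F$ on $\mathbb C\setminus\{r_-,r_+\}$, equal to $A$ on the real axis.

Near $r_\pm$, the Cauchy integral gives $F(\omega)=O(1/|\operatorname{Im}\omega|)$. Apply the sub-mean value inequality to $|F|^{1/2}$ on the disc of center $\omega$ and radius $\frac12|\omega-r_\pm|$. This yields $F(\omega)=O(1/|\omega-r_\pm|)$, so each singularity is at most a simple pole. Poles are excluded by $A\in L^1_{\rm loc}$. Hence $F$ is entire and $O(|\omega|^N)$ at infinity, so it is a polynomial of degree at most $N$. ■

## References

[1] Caffarelli, L. and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* **32** 1245–1260.

[2] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

[3] Gel'fand, I. M. and Shilov, G. E. (1964). *Generalized Functions, Vol. 1.* Academic Press.

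[4] Gu, Y. and Mourrat, J.-C. (2016). On generalized Gaussian free fields and stochastic homogenization. arXiv:1601.06408.

[5] Hobson, E. W. (1931). *The Theory of Spherical and Ellipsoidal Harmonics.* Cambridge University Press.

[6] Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

[7] Konen, D. (2022). Recovering a probability measure from its multivariate spatial rank. Preprint.

[8] Konen, D. and Paindaveine, D. (2022). Multivariate ρ-quantiles: a spatial approach. *Bernoulli* **28** 1912–1934.

[9] Künsch, H. (1979). Gaussian Markov random fields. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **26** 53–73.

[10] Lodhia, A., Sheffield, S., Sun, X. and Watson, S. S. (2016). Fractional Gaussian fields: a survey. *Probab. Surv.* **13** 1–56.

[11] McKean, H. P. (1963). Brownian motion with a several-dimensional time. *Theory Probab. Appl.* **8** 335–354.

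[12] Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* **43** 367–391.

[13] Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* **9** 1–42.

[14] Rozanov, Yu. A. (1982). *Markov Random Fields.* Springer.
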